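# WHEN CAN A SMOOTHER BE BOOTSTRAPPED FROM ITSELF?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The naive bootstrap draws new data from a fitted curve and fits again. It is known to fail for the kernel estimate of the mode and in several other examples, each treated by its own limit theory. We give a general explanation. Suppose a signal is observed in Gaussian noise and the estimator is a nonexpansive function of the data, as are kernel smoothers and convex penalized or constrained least squares estimators with nonrandom tuning. If the noise is white and the naive bootstrap reproduces a nondegenerate limit law of any real functional, then that law is normal, the estimate is asymptotically linear, and no smoothing takes place in the direction of its influence function. If the bias of the whole curve is reproduced, the random part of the estimator is, relative to its risk, that of a nonrandom orthogonal projection. For least squares over a compact convex set on which the noise is continuous, the naive bootstrap of the curve therefore fails whenever the rate is slower than $n^{-1/2}$ by a power of $n$. Versions for samples from a density on an interval are proved under additional conditions.

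*Key words and phrases:* Bootstrap consistency, mode, shape constraints, nonexpansive maps, Gaussian isoperimetry.

## 1. Introduction

When a curve $f$ has been estimated by $\hat f$, the most direct way to assess the error is to simulate new data from $\hat f$, compute the same estimator $\hat f^*$ from them, and let $\hat f^*-\hat f$ stand for $\hat f-f$. We call this the naive bootstrap. Romano (1988) showed that it fails for the mode of a kernel density estimate, although resampling from a smoother estimate succeeds. He traced the failure to the bias and argued that other functionals would behave alike. Related failures are known in kernel regression (Härdle and Marron (1991)), at the boundary of a parameter space (Andrews (2000)), for the Grenander estimator (Sen, Banerjee and Woodroofe (2010)) and for the lasso (Chatterjee and Lahiri (2010)).

These results leave open whether a better smoother would avoid the difficulty. The question matters most for shape constrained estimators, which need no bandwidth and would lose this advantage if a second, smoother fit had to be tuned. In this paper we ask what consistency of the naive bootstrap implies about the estimator.

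We consider estimators $\hat f=S(Y)$ that do not amplify perturbations of the data $Y$:

$$\|S(y+h)-S(y)\|\le\|h\|. \tag{1.1}$$

Convolution with a probability kernel has this property in $L^2$. So does every least squares estimator with a convex penalty or constraint, including smoothing splines, isotonic and convex regression, total variation denoising, and the fitted values of the lasso.

For a real functional $T$ and constants $r_n>0$, put

$$Z_n=r_n[T(\hat f)-T(f)],\qquad Z_n^*=r_n[T(\hat f^*)-T(\hat f)].$$

Let $\rho$ be the bounded Lipschitz metric, and let stars on probabilities and laws denote conditioning on the data. We call the naive bootstrap *consistent for $T$* if, for some law $J$ that is not a point mass,

$$Z_n\Rightarrow J\quad\text{and}\quad \rho(\mathcal L^*(Z_n^*),J)\to0\ \text{ in probability}. \tag{1.2}$$

There are three main conclusions in the Gaussian model.

First, for white noise, (1.1) and (1.2) force $J$ to be normal. They also force $Z_n$ to be asymptotically linear in the noise, in a direction that $S$ does not attenuate. Nothing beyond measurability is assumed of $T$. Thus every nonnormal limit is excluded at once, and so is every normal limit whose influence function is smoothed by $S$. The kernel mode is of the second kind. We show that the mode of a concave regression estimate is of the first.

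Second, if the bootstrap reproduces the bias of the whole curve, then $\hat f-E\hat f$ is close to the projection of the noise onto a nonrandom subspace. The bound holds in finite samples and does not involve the dimension.

Third, for least squares over a fixed convex set, the dimension of this subspace cannot grow like a power of $n$. A nonparametric rate of convergence is therefore enough to make the naive bootstrap of the curve fail. No limit distribution needs to be known.

The closest general result known to us is that of Beran (1997). In locally asymptotically normal models of fixed dimension, and under a support condition on the estimate used for resampling, he related bootstrap consistency to local equivariance and the convolution theorem. Dümbgen (1993) and Fang and Santos (2019) connect bootstrap consistency with linearity of a directional derivative, for functionals of a weakly convergent estimator that can itself be bootstrapped. For linear statistics and Efron's bootstrap, Mammen (1992) showed that consistency is equivalent to asymptotic normality. Here resampling is from the regularized fit, the dimension is arbitrary, and no differentiability, support condition or weak limit of the curve is assumed.

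Section 2 states the results for the Gaussian model and for density estimation. Section 3 gives examples, and Section 4 contains the proofs.

## 2. Main results

The assumptions on the data and the estimator are as follows. Unless stated otherwise, every object except $\kappa$ may depend on $n$.

**(A)** $H$ is a separable Hilbert space, $f\in H$, and $Y=f+\sigma W$. The noise is centered Gaussian, with $EW(u)W(v)=\langle u,\Gamma v\rangle$ and $I\le\Gamma\le\kappa I$. We regard $Y$ as an element of a separable Banach space $\mathcal Y$ in which $H$ is continuously embedded.

**(B)** $S:\mathcal Y\to H$ is measurable and satisfies (1.1) for all $y\in\mathcal Y$ and $h\in H$.

Then $\hat f=S(Y)$ and $\hat f^*=S(\hat f+\sigma W^*)$, where $W^*$ is an independent copy of $W$. Assumption (A) covers the white noise model and fixed design regression with normal errors of known variance. We call $S$ *firm* if

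$$\|S(y+h)-S(y)\|^2\le\langle h,S(y+h)-S(y)\rangle .$$

Convex penalized and constrained least squares estimators are firm, as one sees by adding the first order conditions at $y$ and $y+h$.

**THEOREM 2.1.** *(One functional) Assume* (A) *with $\Gamma=I$, and* (B). *Let $T$ be measurable and suppose* (1.2) *holds. Then:*

(i) *$J$ is a normal law $N(\mu,s^2)$.*

(ii) *There are nonrandom unit vectors $v_n\in H$ such that $Z_n=\mu+sW(v_n)+o_P(1)$.*

(iii) *$\|S(Y+\sigma v_n)-S(Y)\|/\sigma\to1$ in probability. If $S$ is firm, then*

$$S(Y+\sigma v_n)=S(Y)+\sigma v_n+o_P(\sigma).$$

We turn to the whole curve. Let $R=E\|\hat f-f\|^2$ be the risk, assumed finite and positive. Let $\beta(g)=ES(g+\sigma W)-g$ be the bias at $g$, so that the bootstrap estimates $\beta(f)$ by $\beta(\hat f)$. Define

$$\delta=-R^{-1}E\langle \hat f-f,\ \beta(\hat f)-\beta(f)\rangle . \tag{2.1}$$

By (1.1), $\delta\ge0$. Also, $\delta$ is at most the root mean squared error of the bootstrap estimate of bias, divided by $R^{1/2}$. Put $V=R^{-1/2}(\hat f-f)$ and $V^*=R^{-1/2}(\hat f^*-\hat f)$. The next result shows that the bias alone decides consistency, as Romano found for the kernel mode.

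**PROPOSITION 2.1.** *Assume* (A), (B) *and $R\ge\sigma^2$. The following are equivalent:*

(a) *$\delta\to0$.*

(b) *$\|\beta(\hat f)-\beta(f)\|=o_P(R^{1/2})$.*

(c) *$\rho(\mathcal L^*(V^*),\mathcal L(V))\to0$ in probability, these being laws on $H$.*

*Suppose also that $H=L^2(\nu)$ for a probability measure $\nu$, and that $V(t)^2$ is uniformly integrable under $\nu\times\Pr$. Then* (a)–(c) *follow from pointwise consistency:*

(d) *$\rho(\mathcal L^*(V^*(t)),\mathcal L(V(t)))\to0$ in $\nu\times\Pr$ measure.*

When (c) holds, we call the naive bootstrap *consistent for the curve*.

**THEOREM 2.2.** *(The whole curve) Assume* (A) *and* (B). *There is a nonrandom orthogonal projection $P$ of finite rank such that*

$$E\|\hat f-E\hat f-\sigma PW\|^2\le 23\,\kappa^{3/2}\,\delta^{1/2}R .$$

Next, fix $H$, $\Gamma$ and a compact convex set $\mathcal C\subset H$ on which $W$ has continuous paths. Choose $\mathcal Y$ so that each $y\in\mathcal Y$ acts on $\mathcal C$ as a continuous affine function $y(g)$, extending the inner product. The least squares estimator $S(y)$ minimizes $\|g\|^2-2y(g)$ over $\mathcal C$.

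When $H=L^2([0,1]^d)$, we say that $\mathcal C$ *has room at $f$* if there are a cube, an integer $k$ and $\epsilon>0$ with the following property: $f+g\in\mathcal C$ for every smooth $g$ supported in the cube with $\int g=0$ and $\|g\|_{C^k}\le\epsilon$.

**THEOREM 2.3.** *(Convex constraints) Fix $f\in\mathcal C$ and let $\sigma_n=\sigma_1n^{-1/2}$. Write $R_n,\delta_n$ for the values of $R,\delta$ for the least squares estimator, and put $Q_n=R_n/\sigma_n^2$.*

(i) *Suppose $Q_n\ge n^\gamma$ infinitely often, for some $\gamma>0$. Then there is $\delta_0>0$, depending only on $\gamma$ and $\kappa$, such that*

$$\delta_n\ge\delta_0\quad\text{and}\quad Q_n\ge n^{\gamma/2}$$

*hold together for infinitely many $n$. Hence the naive bootstrap is not consistent for the curve.*

(ii) *If $\mathcal C$ has room at $f$, the hypothesis of* (i) *holds for some $\gamma>0$.*

Now let the data be $n$ independent observations from a fixed density $f$ on $[0,1]$, bounded away from zero and infinity. The estimate $\hat f$ is a probability density, and $\hat f^*$ is computed from $n$ observations drawn from $\hat f$. The quantities $R$, $\beta$ and $\delta$ are defined as before, with $\beta(g)$ the bias under sampling from $g$. Write $\|g\|_f^2=\int g^2/f$. We use two assumptions, which are verified for examples in Section 3.

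**(C)** $\sup|\hat f/f-1|\to0$ in probability. The sample can be defined jointly with a standard white noise $W$ on $L^2[0,1]$ so that

$$\|n^{1/2}(\hat f-f)-X_n(W)\|_f\to0\quad\text{in probability},$$

where $X_n$ is measurable and $\|X_n(w+h)-X_n(w)\|_f\le(1+o(1))\|h\|$, uniformly in $w$ and $h$.

**(D)** $\hat f=S_n(F_n)$, where $F_n$ is the empirical distribution function. The map $S_n$ takes values in $L^2[0,1]$. It is defined for every $F$ that vanishes at $0$ and is the sum of a continuous function and a right continuous step function. It satisfies (1.1), with $h\in L^2$ identified with its primitive. For a constant $C$ and some $\epsilon_n\to0$,

$$\|S_n(F)-S_n(G)\|^2\le C\|F-G\|_\infty+\epsilon_n n\|F-G\|_\infty^2 .$$

**THEOREM 2.4.** *(One functional of a density) Assume* (C) *and* (1.2). *Then* (i) *and* (ii) *of Theorem 2.1 hold, and $\|X_n(W+v_n)-X_n(W)\|_f\to1$ in probability.*

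Let $d_2$ be the Mallows distance between laws on $L^2[0,1]$. Let $W_f$ be centered Gaussian with $EW_f(u)W_f(v)=\int uvf$.

**THEOREM 2.5.** *(The whole density)*

(i) *Assume* (D) *and $nR_n\ge\log^2n$. Then the conclusions of Proposition 2.1 hold. If the naive bootstrap is consistent for the curve, there are nonrandom orthogonal projections $P_n$ such that*

$$d_2^2\big(\mathcal L(\hat f-E\hat f),\ \mathcal L(n^{-1/2}P_nW_f)\big)=o(R_n).$$

(ii) *Let $\mathcal C\ni f$ be a convex class of densities, closed under pointwise limits and of uniformly bounded variation. Let $\hat f$ minimize $\int g^2-2\int g\,dF_n$ over $\mathcal C$. If $nR_n\ge n^\gamma$ infinitely often for some $\gamma>0$, then the naive bootstrap is not consistent for the curve. This is the case whenever $\mathcal C$ has room at $f$.*

**DISCUSSION.**

**2.1** *The constant in* (1.1). It cannot be replaced by any larger constant. On $\mathbb R^2$, let $f=0$ and $S(y)=(y_1+a|y_2|,\,0)$ with $a>0$. The Lipschitz constant is $(1+a^2)^{1/2}$ and the naive bootstrap is exact, yet the estimator is neither linear nor normal.

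**2.2** *The rate in Theorem 2.3.* The power $n^\gamma$ cannot be replaced by an arbitrary divergent sequence. Take white noise on $\ell^2$, $f=0$, and $\mathcal C=\{g:|g_j|\le e^{-j}\text{ for all }j\}$. The estimator truncates each coordinate, and $Q_n\asymp\log n$. Coordinate $j$ contributes at most a constant times $\min(e^{-2j},\sigma_n^3e^{j})$ to $\delta_nR_n$. Hence $\delta_n=O(1/\log n)$, and the bootstrap is consistent for the curve.

**2.3** *Resampling from another estimate.* The proof of Theorem 2.1 uses the fact that the parameter of the resampling distribution is the estimate $T(\hat f)$ itself. Resampling from a smoother fit $\tilde f$ and centering at $T(\tilde f)$ breaks this link. Such a bootstrap can reproduce nonnormal laws, as in Sen, Banerjee and Woodroofe (2010).

**2.4** *Limitations.* The theorems give necessary conditions for consistency. They do not say that every interval built from an inconsistent bootstrap undercovers. Data-dependent tuning, hard thresholding and log-concave maximum likelihood need not satisfy our assumptions, and we make no claim about them.

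## 3. Examples

**3.1** *Shape constrained regression.* Let $Y_i=f(i/n)+e_i$, with independent standard normal errors. At an interior point where $f$ has a continuous positive derivative, isotonic regression has Chernoff's limit law (Brunk (1970)), which is not normal (Groeneboom (1989)). By Theorem 2.1, the naive bootstrap fails.

For concave regression, the location of the maximum has a limit law at rate $n^{1/5}$ (Ghosal and Sen (2017)). A tail bound is enough to apply Theorem 2.1.

**PROPOSITION 3.1.** *Suppose $f''\le-c<0$ on $[0,1]$ and $f$ has mode $\theta\in(0,1)$. Let $\hat f$ be the concave least squares fit, and let $\hat\theta$ be the first design point at which it is largest. Then the naive bootstrap of $n^{1/5}(\hat\theta-\theta)$ is not consistent along any subsequence.*

**3.2** *Kernel density estimates.* Identify the endpoints of $[0,1]$ and let $f$ be continuous. Let $K$ be a compactly supported probability density of bounded variation, and suppose $h\to0$ and $nh^2/\log^2n\to\infty$.

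Young's inequality and the bound $\|K_h*dF\|_\infty\le Ch^{-1}\|F\|_\infty$ give (D). The same bound and the strong approximation (4.9) below give (C), with

$$X_n(W)=n^{1/2}(K_h*f-f)+K_h*\{f^{1/2}W-fW(f^{1/2})\}.$$

Indeed, by Jensen's inequality and continuity of $f$, convolution with $K_h$ has norm at most $1+o(1)$ for $\|\cdot\|_f$.

Theorem 2.4 thus applies to every functional of the kernel estimate. For the mode under Romano's conditions, the usual linearization identifies $v_n$ with a normalized copy of $K'((\theta-\cdot)/h)$. The norm in Theorem 2.4 then tends to $\|K*K'\|/\|K'\|$. This is less than one, since the Fourier transform of $K$ has modulus less than one away from the origin. This recovers the inconsistency he found.

**3.3** *The Grenander estimator for grouped data.* Let $f$ be continuous and nonincreasing. Let $\hat f$ be the nonincreasing least squares fit to a histogram with $p$ equal cells, where $p\to\infty$ and $p=o(n^{1/2}/\log n)$. Then (C) holds.

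To see this, replace the histogram by its Gaussian approximation from (4.9), and truncate each cell to within $\epsilon_n$ of its mean, with $\epsilon_n\to0$ slowly. Isotonic projection is a contraction in the supremum norm, so the fit is uniformly close to $f$. On the resulting box of histograms, the projection is piecewise linear and averages over blocks on which $f$ varies by $o(1)$. Its Lipschitz constant for $\|\cdot\|_f$ is therefore $1+o(1)$.

**3.4** *Convex classes of densities.* Theorem 2.5(ii) applies to nonincreasing densities with a given upper bound, if $f'\le-c<0$ on some subinterval. It applies to convex nonincreasing densities with a given upper bound, if $f''\ge c>0$ on some subinterval. It also applies to densities with Lipschitz constant at most $L$, if that of $f$ is less than $L$.

## 4. Proofs

Call a measurable $F:\mathcal Y\to\mathbb R$ *$\ell$-Lipschitz* if $|F(y+h)-F(y)|\le\ell\|h\|$ for all $y\in\mathcal Y$ and $h\in H$. We use the following standard facts (Bogachev (1998), Chapters 4 and 5).

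Such a function has a gradient at $W$ almost surely, of norm at most $\ell$. The variable $F(W)-EF(W)$ is sub-Gaussian with variance parameter $\kappa\ell^2$. The Poincaré inequality

$$\operatorname{Var}F(W)\le\kappa E\|\nabla F\|^2 \tag{4.1}$$

holds, also after a linear term $W(u)$ is subtracted from $F$.

If $\Gamma=I$, then $E\|\nabla F\|^2=\sum_{k\ge1} kw_k$, where $w_k$ is the variance of the $k$th Wiener chaos component of $F$. Also, the isoperimetric inequality (Borell (1975)) gives, for $w\ge0$,

$$\Pr(F\le u)\ge\Phi(z)\ \Longrightarrow\ \Pr(F\le u+\ell w)\ge\Phi(z+w). \tag{4.2}$$

**LEMMA 4.1.** *Suppose* (1.2) *holds and $W$ is a white noise defined jointly with the data. Suppose that for every $x$ there are $(1+o(1))$-Lipschitz functions $G_x=G_{n,x}$ such that*

$$\Phi(G_x(W))-\Pr{}^*(Z_n+Z_n^*\le x)\to0\quad\text{in probability}.$$

*Then $J=N(\mu,s^2)$, and for some nonrandom unit vectors $v_n$,*

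$$Z_n=\mu+sW(v_n)+o_P(1),\qquad G_{2\mu}(W+v_n)-G_{2\mu}(W)=-1+o_P(1).$$

**PROOF OF LEMMA 4.1.** Write $J$ also for its distribution function, and let $\xi$ have law $J$. Call $x$ *regular* if it is not the sum of two atoms of $J$. All but countably many $x$ are regular. For regular $x$, the point $x-\xi$ is almost surely a continuity point of $J$, so (1.2) gives

$$\Phi(G_x)-J(x-Z_n)\to0\ \text{ in probability},\qquad \Phi(G_x)\Rightarrow J(x-\xi). \tag{4.3}$$

*Step 1.* We show that $0<J<1$ everywhere. Suppose the support has a finite left endpoint $a$, and take a regular $x=2a+\epsilon$ with $\epsilon>0$ small. Then $J(x-\xi)$ is zero when $\xi>a+\epsilon$ and positive when $\xi<a+\epsilon$. Both events have positive probability, because $J$ is not a point mass. By (4.3), $\operatorname{Var}G_x\to\infty$, contradicting (4.1). The right endpoint is treated in the same way.

*Step 2.* The function $\psi=\Phi^{-1}\circ J$ is therefore finite, nondecreasing and right continuous. For regular $x$ we have $G_x\Rightarrow\psi(x-\xi)$, and this limit inherits (4.2) with $\ell=1$. Let $a<a'$. Then

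$$\Pr\{\psi(x-\xi)\le\psi(x-a')\}\ge\Pr(\xi>a')=\Phi(-\psi(a')).$$

For $w>\psi(a')-\psi(a)$, it follows that

$$\Pr\{\psi(x-\xi)\le\psi(x-a')+w\}>\Phi(-\psi(a))=\Pr(\xi>a).$$

The event on the left must then contain a value $\xi\le a$, so $\psi(x-a)\le\psi(x-a')+w$. Consequently

$$\psi(x-a)-\psi(x-a')\le\psi(a')-\psi(a).$$

By right continuity this holds for all $x$. It says that the increment of $\psi$ over any interval is at most its increment over any other interval of the same length. The increments are therefore equal, and the monotone function $\psi$ is affine. Thus $J=N(\mu,s^2)$.

*Step 3.* Every $x$ is now regular. By (4.3),

$$G_{2\mu}=(\mu-Z_n)/s+o_P(1)\Rightarrow N(0,1).$$

By the sub-Gaussian bound, the mean of $G_{2\mu}$ tends to $0$ and its variance $\sum w_k$ tends to $1$. Since $\sum kw_k\le1+o(1)$, we get $w_1\to1$ and $\sum_{k\ge2}w_k\to0$. Hence $G_{2\mu}(W)+W(v_n)\to0$ in probability, for some unit vectors $v_n$.

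The law of $W+v_n$ is contiguous to that of $W$, so also $G_{2\mu}(W+v_n)+W(v_n)+1\to0$ in probability. Subtraction completes the proof. ∎

**PROOF OF THEOREM 2.1.** Let $X(w)=[S(f+\sigma w)-f]/\sigma$, which satisfies (1.1). Let

$$E_x=\{w:\ r_n[T(S(f+\sigma w))-T(f)]\le x\}.$$

For $h\in H$, let $\Psi_x(h)$ be $\Phi^{-1}(\Pr(h+W\in E_x))$, truncated at $\pm n$. By the Neyman–Pearson lemma,

$$|\Psi_x(h)-\Psi_x(h')|\le\|h-h'\|.$$

This is the Gaussian shift inequality; see Kuelbs and Li (1998).

The bootstrap data are $f+\sigma(X(W)+W^*)$, so

$$\Pr{}^*(Z_n+Z_n^*\le x)=\Pr{}^*(X(W)+W^*\in E_x).$$

Lemma 4.1 applies with $G_x=\Psi_x\circ X$ and yields (i) and (ii).

For $D=X(W+v_n)-X(W)$, it also yields

$$1\ge\|D\|\ge|G_{2\mu}(W+v_n)-G_{2\mu}(W)|\to1\quad\text{in probability}.$$

If $S$ is firm, then $\|D-v_n\|^2\le1-\|D\|^2$. This proves (iii). ∎

For the next two proofs, translate and rescale so that $f=0$ and $\sigma=1$. Let $X=S(W_0)$, where $W_0$ is an independent copy of $W$, and put

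$$\Delta_g=S(g+W)-S(W)-g .$$

Then $E\Delta_g=\beta(g)-\beta(0)$. Squaring $\|\Delta_g+g\|\le\|g\|$ gives $\|\Delta_g\|^2\le-2\langle g,\Delta_g\rangle$. Therefore

$$E\|\beta(X)-\beta(0)\|^2\le E\|\Delta_X\|^2\le-2E\langle X,\Delta_X\rangle=2\delta R. \tag{4.4}$$

**PROOF OF PROPOSITION 2.1.** Given $X$, the variable $S(W)$ has the true law of the error, and $S(W)+\Delta_X$ has its bootstrap law. So (4.4) shows that (a) implies (c).

Since $\|\Delta_X\|\le2\|X\|$, we have $E\|V^*\|^2\le9$. Put $e=E^*V^*-EV$. Truncating $\langle u,\cdot\rangle$ at $\pm M$, for unit vectors $u$ and $M\ge1$, gives

$$\|e\|\le2M\rho(\mathcal L^*(V^*),\mathcal L(V))+M^{-1}(E^*\|V^*\|^2+1).$$

Thus (c) implies (b).

As $R\ge\sigma^2$, the variable $\|V\|$ is a $1$-Lipschitz function of the noise, with mean at most one. So $\|V\|^2$ is uniformly integrable. Since $E\|e\|^2$ is bounded, $\|V\|\|e\|$ is also uniformly integrable. Now $\delta=-E\langle V,e\rangle$, so (b) implies (a).

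Under (d), the same two arguments apply to $V(t)$ and $e(t)$ on the product space. They give $e(t)\to0$ in measure, and then $E\int|V(t)e(t)|\,d\nu\to0$. ∎

**PROOF OF THEOREM 2.2.** The proof combines a Cramér–Rao bound with the Poincaré inequality, a pairing familiar from Cacoullos (1982).

*Step 1.* Let $m(g)=ES(g+W)$ and $\phi_u(g)=\langle u,m(g)\rangle$. By the Cameron–Martin formula, $\phi_u$ is continuously differentiable on $H$, with

$$\langle\nabla\phi_u(g),h\rangle=E\big[\langle u,S(g+W)\rangle\,W(\Gamma^{-1}h)\big].$$

Define $L$ through its adjoint by $L'u=\nabla\phi_u(0)=E\nabla\langle u,S(W)\rangle$. Then $\|L\|\le1$. The variable $W(\Gamma^{-1}h)$ is centered and has variance at most $\|h\|^2$, so the Cauchy–Schwarz inequality gives

$$\|L'u\|^2\le\operatorname{Var}\langle u,X\rangle,\qquad \|\nabla\phi_u(g)-L'u\|^2\le E\langle u,\Delta_g\rangle^2. \tag{4.5}$$

In particular, $L$ is a Hilbert–Schmidt operator.

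*Step 2.* Regard $\langle u,m(X)-LX\rangle$ as a function of $W_0$. By (1.1), its gradient has norm at most $\|\nabla\phi_u(X)-L'u\|$. Apply (4.1) and (4.5), and sum over an orthonormal basis. Writing $\operatorname{Var}$ for the total variance of a vector, we obtain

$$\operatorname{Var}(m(X)-LX)\le\kappa E\|\Delta_X\|^2\le2\kappa\delta R.$$

Also $\operatorname{Var}\beta(X)\le2\delta R$ by (4.4), and $(I-L)X=(m(X)-LX)-\beta(X)$. With $\bar X=X-EX$, it follows that

$$E\langle\bar X,(I-L)\bar X\rangle\le R^{1/2}\{\operatorname{Var}((I-L)X)\}^{1/2}\le(1+\kappa^{1/2})(2\delta)^{1/2}R. \tag{4.6}$$

*Step 3.* The compact operator $(L+L')/2$ has an orthonormal eigenbasis $u_i$, with eigenvalues $1-\lambda_i$, where $\lambda_i\ge0$. Put $a_i=\operatorname{Var}\langle u_i,X\rangle$. The left side of (4.6) equals $\sum\lambda_ia_i$.

The gradient of $\langle u_i,X\rangle$ has norm at most one and mean $L'u_i$. By (4.1),

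$$E\{\langle u_i,\bar X\rangle-W_0(u_i)\}^2\le\kappa\{2-2\langle L'u_i,u_i\rangle\}=2\kappa\lambda_i. \tag{4.7}$$

Let $P$ project onto the span of the finitely many $u_i$ with $\lambda_i\le1/(8\kappa)$. For these indices, (4.7) and $\operatorname{Var}W_0(u_i)\ge1$ give $a_i\ge1/4$. The left side of (4.7) is then at most $8\kappa\lambda_ia_i$. For the other indices, $a_i\le8\kappa\lambda_ia_i$. Summing,

$$E\|\bar X-PW_0\|^2\le8\kappa\sum\lambda_ia_i\le16\sqrt2\,\kappa^{3/2}\delta^{1/2}R.\qquad∎$$

**PROOF OF THEOREM 2.3.** Translate so that $f=0$. Use the same noise at every $n$, and put

$$x_n=S(\sigma_nW),\qquad \xi_n=x_n/\sigma_n,\qquad b_n=E\xi_n .$$

In Steps 1 and 2, constants depend only on $\kappa$.

*Step 1.* Let $m\le n\le4m$ and $t=1-\sigma_n/\sigma_m\le1/2$. The estimate $x_m$ is characterized by

$$\langle x_m,g-x_m\rangle\ge\sigma_m\{W(g)-W(x_m)\}\quad\text{for all }g\in\mathcal C.$$

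Multiplication by $1-t$ gives the resolvent identity $x_m=S(\sigma_nW+tx_m)$. Hence $\|x_m-x_n\|\le t\|x_m\|$, which implies

$$\|\xi_n-\xi_m\|\le4t\|\xi_m\|,\qquad Q_m\le Q_n\le9Q_m. \tag{4.8}$$

*Step 2.* Suppose $t$ is small and $\delta_m,\delta_n\le t^4$. For $j=m,n$, let $P_j$ be the projection of Theorem 2.2, and put

$$U_j=\operatorname{rank}P_j+\|b_j\|^2 .$$

We have $E\|\xi_j-b_j-P_jW\|^2\le Ct^2Q_j$, so $U_j\asymp Q_j$. We show that $U_n\le(1+C_1t^2)U_m$.

Since $\operatorname{tr}(P_nP_m)$ is at most the smaller of the two ranks, (4.8) gives

$$|\operatorname{rank}P_n-\operatorname{rank}P_m|\le\operatorname{tr}(P_n-P_m)^2\le E\|(P_n-P_m)W\|^2\le Ct^2Q_m .$$

For the bias, choose units with $\sigma_n=1$, so that $\xi_n=x_n$ and $\xi_m=(1-t)x_m$. Let $X$ be an independent copy of $x_n$. Applying (1.1) to $W+X$ and $W+tx_m$ gives

$$\|X+\Delta_X+x_n-x_m\|^2\le\|X-tx_m\|^2 .$$

Expand both sides and drop a nonnegative square:

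$$2\langle X,\xi_n-\xi_m\rangle\le t^2\|x_m\|^2-2\langle X,\Delta_X\rangle .$$

Taking expectations,

$$\|b_n\|^2-\|b_m\|^2\le2\langle b_n,b_n-b_m\rangle\le4t^2Q_m+2\delta_nQ_n\le Ct^2Q_m .$$

This proves the bound on $U_n$.

*Step 3.* Choose $\tau>0$ small enough for Step 2 to apply when $t\le2\tau$, and such that $1+2C_1\tau^2\le(1-\tau)^{-\gamma}$. Put $\delta_0=\tau^4/2$ and $n_k=\lceil(1-\tau)^{-2k}\rceil$. The value of $t$ for the pair $n_k,n_{k+1}$ tends to $\tau$.

Suppose the conclusion of (i) is false. Then for all large $n$, either $Q_n<n^{\gamma/2}$ or $\delta_n<\delta_0$. Fix a large $k_0$. Given $k>k_0$, let $j$ be the last index in $[k_0,k]$ with $Q_{n_j}<n_j^{\gamma/2}$, or $j=k_0$ if there is none. If $j<k$, use (4.8) from $n_j$ to $n_{j+1}$, and Step 2 for all later pairs. In either case,

$$Q_{n_k}\le Cn_j^{\gamma/2}(1-\tau)^{-\gamma(k-j)}\le C'n_k^{\gamma/2},$$

with constants independent of $k$. By (4.8), $Q_n=O(n^{\gamma/2})$, a contradiction. The last assertion of (i) follows from Proposition 2.1 along the resulting subsequence.

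*Step 4.* For (ii), we compare the risk with a penalized supremum, in the spirit of Chatterjee (2014). Let

$$\Lambda_n=E\max_{g\in\mathcal C}\{W(g)-\|g\|^2/(2\sigma_n)\}.$$

Path continuity and dominated convergence give $\Lambda_n\to0$. Evaluating the criterion for $4n$ at $x_n$ gives $\Lambda_n-\Lambda_{4n}\le\sigma_nQ_n/2$. So if $Q_n<n^\gamma$ for all large $n$, with $\gamma<1/2$, summation gives $\Lambda_n=O(\sigma_nn^\gamma)$.

If $\mathcal C$ has room at $f$, there are $M\asymp n^{d/(2k+d)}$ orthonormal smooth functions $g_j$, with disjoint supports and zero integrals, such that every sum $\sigma_n\sum\pm g_j$ lies in $\mathcal C$. It suffices to take rescaled copies of one function, with width a large multiple of $n^{-1/(2k+d)}$. Choosing the signs to be those of $W(g_j)$ gives

$$\Lambda_n\ge M\sigma_n\{(2/\pi)^{1/2}-1/2\}.$$

The two bounds are incompatible for small $\gamma$. ∎

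**PROOF OF THEOREM 2.4.** Choose $\epsilon_n\to0$ so that, with probability tending to one, $\hat f$ lies in the set $\mathcal G_n$ of densities with $\sup|g/f-1|\le\epsilon_n$. Fix $x$, and let $E_x$ be the set of samples for which $Z_n\le x$. For $g\in\mathcal G_n$, let $\Psi(g)$ be $\Phi^{-1}(\Pr_g(E_x))$, truncated at $\pm M$.

Suppose $g_n,g_n'\in\mathcal G_n$ and $n^{1/2}\|g_n-g_n'\|_f\to a<\infty$. Since $\sup|g_n'/g_n-1|\to0$, the log likelihood ratio of the samples is asymptotically $N(-a^2/2,a^2)$ under $g_n$. The Neyman–Pearson lemma and a subsequence argument therefore give, for fixed $M$,

$$|\Psi(g)-\Psi(g')|\le n^{1/2}\|g-g'\|_f+o(1)\quad\text{uniformly on }\mathcal G_n .$$

This remains true if $M=M_n\to\infty$ slowly enough. The function

$$\bar\Psi(u)=\inf_{g\in\mathcal G_n}\{\Psi(g)+\|u-n^{1/2}(g-f)\|_f\}$$

is $1$-Lipschitz for $\|\cdot\|_f$, and $\bar\Psi(n^{1/2}(g-f))=\Psi(g)+o(1)$ uniformly on $\mathcal G_n$.

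We have $\Pr^*(Z_n+Z_n^*\le x)=\Pr_{\hat f}(E_x)$. By (C), Lemma 4.1 applies with $G_x=\bar\Psi\circ X_n$. The last assertion follows as in Theorem 2.1. ∎

We next use the theorem of Komlós, Major and Tusnády (1975) in the following form. For any continuous distribution function $G$ and $n\ge2$, a sample from $G$ can be defined jointly with a Brownian bridge $B^\circ$ so that

$$E\|F_n-G-n^{-1/2}B^\circ\!\circ G\|_\infty^2\le Cn^{-2}\log^2n, \tag{4.9}$$

where $C$ is an absolute constant.

**LEMMA 4.2.** *Assume* (D). *There is a sequence $\eta_n\to0$ such that, for every density $g\in L^2$ and samples from $g$,*

$$d_2^2\big(\mathcal L(S_n(F_n)),\ \mathcal L(S_n(g+n^{-1/2}W_f))\big)\le\eta_n\{n^{-1}\log^2n+\|g-f\|^2\}.$$

**PROOF OF LEMMA 4.2.** Let $G$ be the primitive of $g$. For a Brownian motion $B$, put $B_g(t)=\int_0^tg^{1/2}dB$. Then $B_f$ is the primitive of $W_f$, and in (4.9) we may take $B^\circ\circ G=B_g-GB_g(1)$. Doob's inequality gives

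$$E\|B_g-B_f\|_\infty^2\le4\int(g^{1/2}-f^{1/2})^2\le C\|g-f\|^2.$$

Put $M=\log^2n+n\|g-f\|^2$ and $\tilde F=G+n^{-1/2}\{B_f-GB_g(1)\}$. Then $n^2E\|F_n-\tilde F\|_\infty^2\le CM$, and (D) gives

$$nE\|S_n(F_n)-S_n(\tilde F)\|^2\le C(M^{1/2}+\epsilon_nM).$$

By (1.1),

$$nE\|S_n(\tilde F)-S_n(G+n^{-1/2}B_f)\|^2\le\|g\|^2\le C(1+M/n).$$

Since $M\ge\log^2n$, the lemma holds with $\eta_n=C(\epsilon_n+1/\log n)$. ∎

**PROOF OF THEOREM 2.5.** The model $f+n^{-1/2}W_f$ satisfies (A), after rescaling, with $\kappa=\sup f/\inf f$. Mark its quantities with a tilde.

Consider any sequence of $n$ along which $nR_n\ge\log^2n$ or $n\tilde R_n\ge\log^2n$. Lemma 4.2 at $g=f$ couples the two estimators with mean squared difference $o(R_n)$, so $\tilde R_n/R_n\to1$. At a general density $g$, it gives

$$\|\beta(g)-\tilde\beta(g)\|^2\le o(1)\{R_n+\|g-f\|^2\}.$$

Since $\tilde\beta$ is $2$-Lipschitz, substitution in (2.1) shows that $\delta_n-\tilde\delta_n\to0$.

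The proof of Proposition 2.1 used three facts: $\|V\|^2$ is uniformly integrable, $E\|V^*\|^2$ is bounded, and $Ed_2^2(\mathcal L^*(V^*),\mathcal L(V))\to0$ when $\delta\to0$. Each transfers from the Gaussian model by Lemma 4.2, because the Gaussian error law at $g$ is a $2$-Lipschitz function of $g$ for $d_2$. Theorem 2.2 and the coupling now prove (i).

For (ii), define $\int g\,dF$ as a Stieltjes integral against the continuous part of $F$, plus the sum of $g$ against its jumps. Summation by parts gives

$$\Big|\int g\,dF\Big|\le\{|g(1)|+\operatorname{TV}(g)\}\|F\|_\infty .$$

By Helly's theorem, the minimizer $S(F)$ exists and $\mathcal C$ is compact in $L^2$. For continuous $F$, the map $g\mapsto\int g\,dF$ is $L^2$ continuous on $\mathcal C$, as one sees by approximating $F$ uniformly by smooth functions. Adding the first order conditions gives

$$\|S(F)-S(G)\|^2\le\int\{S(F)-S(G)\}\,d(F-G).$$

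Thus (D) holds with $\epsilon_n=0$, and the Gaussian model is in the setting of Theorem 2.3.

By Lemma 4.2, a lower bound for $nR_n$ by a power of $n$ along a subsequence passes between the two models. If $\mathcal C$ has room at $f$, Theorem 2.3(ii) supplies such a bound. Theorem 2.3(i) then gives a subsequence along which $\tilde\delta_n\ge\delta_0$ and $n\tilde R_n$ grows at least like a power of $n$. Along it, $\liminf\delta_n>0$, and (i) shows that (c) fails. ∎

**PROOF OF PROPOSITION 3.1.** Below, $c$ and $C$ denote positive constants that may change. We show that, for $x\ge1$ and large $n$,

$$\Pr\{n^{1/5}(\hat\theta-\theta)>x\}\le C\exp(-cx^5). \tag{4.10}$$

No nondegenerate normal law has such a tail, so Theorem 2.1 then gives the result.

Call an index a *knot* if it is $1$ or $n$,or if the second difference of $\hat f$ there is negative. If a sequence $q$ has positive second differences only at knots, then $\hat f+\epsilon q$ is concave for small $\epsilon>0$. Optimality gives

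$$\sum q_if(i/n)+\sum q_ie_i\le\sum q_i\hat f_i. \tag{4.11}$$

The index $b=n\hat\theta$ is a knot. Suppose $D=b-n\theta>xn^{4/5}$.

*Case 1: there is a knot $a$ in $[n\theta,n\theta+D/2]$.* Let $m=(a+1+b)/2$, and put $q_i=m-i$ for $a<i\le b$ and $q_i=0$ otherwise. Then (4.11) applies. Its right side is nonpositive, because $\hat f$ is nondecreasing up to $b$. Pairing indices symmetrically about $m$, and using $f'(t)\le-c(t-\theta)$ for $t\ge\theta$, gives $\sum q_if(i/n)\ge cD^4/n^2$. The total variation of $q$ is at most $CD$. Put $\ell=D$.

*Case 2: there is no such knot.* Then there are consecutive knots $a<n\theta$ and $b'>n\theta+D/2$. Put $\ell=b'-a$ and $m=(a+b')/2$. Let $q_i=c_0-(i-m)^2$ on $[a,b']$ and zero elsewhere, with $c_0$ chosen so that $\sum q_i=0$. Again (4.11) applies. Its right side is zero, since $\hat f$ is linear on $[a,b']$.

For concave $g$ we have $\sum q_ig(i/n)\ge0$, as is seen by subtracting from $g$ its chord through the two zeros of the parabola. Taking $g(t)=f(t)+c(t-m/n)^2/2$ gives $\sum q_if(i/n)\ge c\ell^5/n^2$. The total variation of $q$ is at most $C\ell^2$.

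In either case, $\ell\ge xn^{4/5}/2$. Summation by parts shows that some partial sum of the errors, starting next to $n\theta$ and having at most $\ell+1$ terms, exceeds $c\ell^3/n^2$ in absolute value. By the maximal inequality for Gaussian random walks, the probability that this occurs with $2^{j-1}\le\ell/(xn^{4/5})<2^j$ is at most $C\exp(-c2^{5j}x^5)$. Summing over $j\ge0$ proves (4.10). ∎
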